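\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zeroun}{\left]0,1\right[}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
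\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}

\begin{document}

\title{\sffamily Warping Does Not Improve the Dimension-Free Rates\\
of Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}.
We study methods that seek a zero of the sum of two maximally monotone
operators on $\RR^d$ by addressing the operators separately, in $n$
rounds and with $Q$ requests in all. The methods may be randomized,
evaluate exact warped resolvents with arbitrary nonlinear kernels, and
ask arbitrary yes-or-no questions about either operator. We prove that,
when $d$ is large compared with $n^3\log(dQ)$, their worst-case residual
on problems with a primal-dual solution of norm $1$ is at least about
$1/(n+1)$. This is asymptotically half of the upper bound known for the
anchored Peaceman--Rachford method, and it is asymptotically the exact
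optimal error in minimizing a sum of two $1$-Lipschitzian convex
functions. In the same regime, the linear rate of the Peaceman--Rachford
method for two smooth strongly convex functions cannot be improved. We
also give a lower bound for block-iterative methods with many operators.

\bigskip

The warped proximal algorithm of \cite{Jmaa20} (see also
\cite{Gise21,Marc26}) replaces the resolvent $J_A=(\Id+A)^{-1}$ by
$(K+A)^{-1}\circ K$, where the kernel $K$ may be nonlinear and may change
at each iteration. B\`ui \cite{Bui21} showed that the asynchronous
block-iterative method of \cite{MaPr18} arises from kernels of the form
$\mathsf{F}-\mathsf{S}$, where $\mathsf{S}$ is the skew coupling operator
and $\mathsf{F}$ acts on each block as a multiple of the identity. His
convergence principle \cite[Theorem~3]{Bui21} accepts general strongly
monotone Lipschitzian operators $\mathsf{F}$, and the iteration still
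splits whenever $\mathsf{F}$ acts blockwise. This raises the question of
whether better kernels give faster splitting methods. We examine it on
the following special case of \cite[Problem~2]{Bui21}. Our notation is
that of \cite{Livre1}, except that $\dist_C$ and $\proj_C$ denote the
distance to and the projector onto a set $C$.

\begin{problem}
\label{prob:1}
Let $d\geq 2$ and $m\geq 2$ be integers, let $\HH$ be the Euclidean space
$\RR^d$, and let $A_1,\ldots,A_m\colon\HH\to 2^{\HH}$ be maximally
monotone. The task is to find $\overline{x}\in\HH$ such that
$0\in A_1\overline{x}+\cdots+A_m\overline{x}$.
\end{problem}

To cover all kernels at once, we retain a single feature of splitting:
each computation involves only one of the operators.

\begin{definition}
\label{d:1}
A \emph{request} to $A_i$ is of one of two kinds.
\begin{enumerate}[label={\rm(\alph*)}]
\item
\label{d:1a}
An arbitrary set $\Gamma\subset\HH\times\HH$. The answer is a point of
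$\Gamma\cap\gra A_i$, or the statement that there is none.
\item
\label{d:1b}
An arbitrary set of operators. The answer tells whether $A_i$ belongs to
it.
\end{enumerate}
An \emph{instance} consists of the operators and of a rule that selects
the answer in \ref{d:1a} when there are several.

A \emph{deterministic splitting method} proceeds in rounds. In each round
it \emph{activates} some of the operators, chosen as a function of the
answers from past rounds. It then makes finitely many successive requests
to each activated operator. Each request, and the decision to make no
more of them, is an arbitrary function of the answers from past rounds
and of the answers already given by the same operator in the current
round. The \emph{output} $x\in\HH$ is an arbitrary function of all the
answers. The method is of \emph{type} $(n,Q)$, where $n$ and $Q$ are
strictly positive integers, if it never uses more than $n$ rounds or more
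than $Q$ requests in all. A \emph{splitting method} of type $(n,Q)$ is a
deterministic one drawn at random. (An event that is not measurable with
respect to this draw is assigned its outer probability.)
\end{definition}

Given any $F\colon\HH\to\HH$ and $u^*\in\HH$, the request
$\Gamma=\menge{(y,u^*-Fy)}{y\in\HH}$ returns an exact point
$y\in(F+A_i)^{-1}u^*$ if one exists. This point is unique when $F$ is
strictly monotone, and the selection rule then plays no role. Warped
resolvents of $A_i^{-1}$ and forward evaluations are also requests of
kind \ref{d:1a}. Thus, one iteration of \cite[Theorem~3]{Bui21} with a
blockwise operator $\mathsf{F}$ is one round, however the kernels and the
evaluation points are derived from past answers. Requests of kind
\ref{d:1b} allow a processor that knows $A_i$ to perform an unlimited
computation and to report the result digit by digit. This result may be a
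Jacobian, a preconditioner, or the parameters of a kernel adapted to
$A_i$.

The benchmarks for $m=2$ use ordinary resolvents, one per round.
Throughout, $i(k)=1$ if $k$ is odd and $i(k)=2$ if $k$ is even.

\begin{fact}
\label{f:1}
Suppose that $m=2$, that $\overline{v}^*\in A_1\overline{x}$, and that
$-\overline{v}^*\in A_2\overline{x}$.
\begin{enumerate}
\item
\label{f:1i}
Set $u_0=0$ and iterate
\begin{equation}
\begin{array}{l}
\text{for}\;k=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
a_{1,k}=J_{A_1}u_k,\quad a_{1,k}^*=u_k-a_{1,k}\\
a_{2,k}=J_{A_2}(a_{1,k}-a_{1,k}^*),\quad
a_{2,k}^*=a_{1,k}-a_{1,k}^*-a_{2,k}\\
u_{k+1}=\frac{k+1}{k+2}(a_{2,k}-a_{2,k}^*).
\end{array}
\right.
\end{array}
\end{equation}
This is the Halpern iteration for
$R=(2J_{A_2}-\Id)\circ(2J_{A_1}-\Id)$, and \cite{Lied21} gives
$\|u_k-Ru_k\|\leq 2\|\overline{x}+\overline{v}^*\|/(k+1)$. Hence, after
$n=2k+2$ rounds, the points $(a_{i,k},a_{i,k}^*)\in\gra A_i$ satisfy
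\begin{equation}
\label{e:up1}
\|a_{1,k}-a_{2,k}\|=\|a_{1,k}^*+a_{2,k}^*\|
\leq\frac{2\|\overline{x}+\overline{v}^*\|}{n}.
\end{equation}
\item
\label{f:1ii}
Let $\kappa>1$, suppose that each $A_i$ is the $\kappa$-Lipschitzian
gradient of a $1$-strongly convex function, and set
\begin{equation}
\label{e:q}
\gamma=\frac{1}{\sqrt{\kappa}}\quad\text{and}\quad
q=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}.
\end{equation}
Then $2J_{\gamma A_i}-\Id$ is $q$-Lipschitzian \cite{Gise17} and
$J_{\gamma A_i}$ is $(1+\gamma)^{-1}$-Lipschitzian. Set $u_0=\gamma A_10$,
which is within $(1+\sqrt{\kappa})\|\overline{x}\|$ of
$\overline{x}+\gamma\overline{v}^*$, and
$u_k=2J_{\gamma A_{i(k)}}u_{k-1}-u_{k-1}$ for $k\geq 1$. It follows that
the point $x=J_{\gamma A_{i(n)}}u_{n-1}$, obtained in $n$ rounds,
satisfies
\begin{equation}
\label{e:up2}
\|x-\overline{x}\|\leq\sqrt{\kappa}\,q^{n-1}\|\overline{x}\|.
\end{equation}
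\end{enumerate}
\end{fact}

We prove that no splitting method does essentially better in high
dimension. Our assumption is that $\varepsilon\in\zeroun$ and
\begin{equation}
\label{e:dim}
d\geq 3000\,\varepsilon^{-4}n^3\log(dQ).
\end{equation}
For fixed $n$ and $\varepsilon$, this allows $Q$ to grow exponentially
with $d$. Under \eqref{e:dim}, the factor $2/n$ in \eqref{e:up1} cannot
be brought below $(1-\varepsilon)/(n+1)$ (Theorem~\ref{t:1}), and
\eqref{e:up2} is optimal up to a factor that depends only on $\kappa$ and
$\varepsilon$ (Theorem~\ref{t:2}). Theorem~\ref{t:3} treats $m$ operators
with adaptive or random block selection, under a similar assumption.
Proposition~\ref{p:2} shows that the constant in Theorem~\ref{t:1} is
asymptotically exact.

Lower bounds of these orders are known in narrower models. They concern
deterministic fixed point and higher-order methods \cite{Park22,Jian26},
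randomized methods whose iterates obey a linear span condition
\cite{Zhou26}, and randomized or parallel methods that use gradients and
ordinary proximity operators \cite{Wood16,Wood18}. The closest work is
that of Arjevani and Shamir \cite{Arje15}, who allow unlimited local
computation. Their bounds for many rounds require a span condition, and
their bound without it is for one round. The usual hard instances are
rotations of a fixed problem. They can be described to high accuracy by
polynomially many bits, so that one round of requests of kind \ref{d:1b}
solves them. Trade-offs between rounds and bits for the exact solution of
linear programs in fixed dimension appear in \cite{Assa19}. To our
knowledge, the rates in Fact~\ref{f:1} have not been shown to be optimal
among randomized methods with nonlinear kernels, or among methods that
exchange arbitrary messages of bounded length.

Our proof borrows three ideas: a chain whose links belong alternately to
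the two operators \cite{Arje15,Wood16}, a small slack that absorbs the
interference between nearly orthogonal directions \cite{Nemi94}, and the
difficulty of pointer chasing \cite{Nisa93}. We combine them by writing
entire tables of pointers into the constraints of two polyhedra, so that
complete knowledge of one polyhedron does not reveal which of its
constraints matter. We also show that, on these instances, an exact
warped resolvent carries only a limited number of bits, whatever its
kernel.

We first establish an abstract principle, Proposition~\ref{p:1}, from
which the three theorems will follow. It rests on two lemmas. The first
one adapts the argument of Nisan and Wigderson \cite{Nisa93} (see also
\cite{Yehu20}) to simultaneous messages.

\begin{lemma}
\label{l:1}
Let $V$ be a set with $\nu$ elements, let $z_0\in V$, and let
$f_1,\ldots,f_{n+1}\colon V\to V$ be random maps whose values are all
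independent and uniformly distributed. Set $z_k=f_k(z_{k-1})$ for
$1\leq k\leq n+1$, and set $X_i=(f_k)_{i(k)=i}$ for $i\in\{1,2\}$. For
$1\leq t\leq n$, let $M_{i,t}$ be a function of $X_i$ and
$(M_{1,s},M_{2,s})_{s<t}$. Suppose that
$M=(M_{1,t},M_{2,t})_{t\leq n}$ takes at most $e^h$ values, and let $L$
be a subset of $V$ which is a function of $M$ and has at most $r$
elements. Then
\begin{equation}
\PP(z_{n+1}\in L)\leq\frac{r}{\nu}+n\sqrt{\frac{h+n\log\nu}{2\nu}}.
\end{equation}
\end{lemma}
\begin{proof}
For a $V$-valued random variable $Y$, denote by $\tau(Y\mid W)\in[0,1]$
the total variation distance between the conditional law of $Y$ given $W$
and the uniform law. For $0\leq t\leq n$, set
\begin{equation}
W_t=(M_{1,s},M_{2,s},z_s)_{1\leq s\leq t}\quad\text{and}\quad
\delta_t=\EE\,\tau(z_{t+1}\mid W_t).
\end{equation}
Then $\delta_0=0$. Fix $t\in\{1,\ldots,n\}$, and set $i=i(t+1)$,
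$j=i(t)$, and $U=(W_{t-1},M_{i,t})$. Once $W_{s-1}$ is fixed, each of
$M_{1,s}$, $M_{2,s}$, and $z_s$ depends on only one of $X_1$ and $X_2$.
Hence the level sets of $W_{t-1}$ and of $U$ have the form
$\{X_1\in\Omega_1\}\cap\{X_2\in\Omega_2\}$. Therefore $X_1$ and $X_2$ are
conditionally independent given $W_{t-1}$, and also given $U$.

This has two consequences. First, given $U$, the pair $(M_{j,t},z_t)$ is
a function of $X_j$, so that $f_{t+1}$ has the same conditional law given
$W_t$ as given $U$. Second, given $W_{t-1}$, the variable $M_{i,t}$ is a
function of $X_i$ and $z_t$ is a function of $X_j$, so that $z_t$ has the
same conditional law given $U$ as given $W_{t-1}$. Since $\tau$ takes its
values in $[0,1]$, we obtain
\begin{equation}
\label{e:rec}
\delta_t
=\EE\sum_{v\in V}\PP(z_t=v\mid W_{t-1})\,\tau\big(f_{t+1}(v)\mid U\big)
\leq\delta_{t-1}
+\frac{1}{\nu}\sum_{v\in V}\EE\,\tau\big(f_{t+1}(v)\mid U\big).
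\end{equation}
Let $\mathsf{I}$ and $\mathsf{H}$ denote mutual information and entropy.
The values of $f_{t+1}$ are independent and $U$ takes at most $e^h\nu^n$
values. Hence
\begin{equation}
\sum_{v\in V}\mathsf{I}\big(f_{t+1}(v);U\big)
\leq\mathsf{I}(f_{t+1};U)\leq\mathsf{H}(U)\leq h+n\log\nu.
\end{equation}
By the inequalities of Pinsker and Jensen, the last term in \eqref{e:rec}
is thus at most $\sqrt{(h+n\log\nu)/(2\nu)}$. Finally, $L$ is a function
of $W_n$, which gives $\PP(z_{n+1}\in L)\leq r/\nu+\delta_n$.
\end{proof}

Lemma~\ref{l:1} concerns messages with finitely many values, whereas a
single exact real vector could encode a whole operator. The second lemma
rules this out for normal cones of polyhedra.

\begin{lemma}
\label{l:2}
Let $g_1,\ldots,g_\ell$ be affine functions on $\HH$, where $\ell\geq 1$,
and let $\mathcal{C}$ be the collection of nonempty sets of the form
$\menge{y\in\HH}{(\forall s\in\Sigma)\;g_s(y)\leq 0}$ with
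$\Sigma\subset\{1,\ldots,\ell\}$. Then there exist selection rules for
the operators $(N_C)_{C\in\mathcal{C}}$ under which every request
receives at most $(2\ell+1)^{2d}$ different answers as $C$ ranges over
$\mathcal{C}$.
\end{lemma}
\begin{proof}
Call \emph{cell} a nonempty set obtained by prescribing the sign ($-$,
$0$, or $+$) of every $g_s$, and let $\phi(\ell,d)$ be the largest
possible number of cells. Cells are convex. Thus an additional
nonconstant affine function divides only the cells that meet its zero
hyperplane, each into at most three. Hence
$\phi(\ell,d)\leq\phi(\ell-1,d)+2\phi(\ell-1,d-1)$. Since
$\phi(0,d)=\phi(\ell,0)=1$, induction yields
$\phi(\ell,d)\leq(2\ell+1)^d$.

Call \emph{piece} the Cartesian product of a cell and of a closed convex
cone generated by at most $d$ of the vectors $\nabla g_s$. There are at
most $(2\ell+1)^d(\ell+1)^d<(2\ell+1)^{2d}$ pieces. Let $C\in\mathcal{C}$
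be defined by $\Sigma$ and let $(y,y^*)\in\gra N_C$. By Carath\'eodory's
theorem, $y^*$ lies in a cone generated by at most $d$ vectors
$\nabla g_s$ such that $s\in\Sigma$ and $g_s(y)=0$. The cell of $y$ is
contained in $C$, and these functions $g_s$ vanish on it. Thus $(y,y^*)$
belongs to a piece contained in $\gra N_C$, and $\gra N_C$ is a union of
pieces.

Now order the pieces and fix a choice function on the nonempty subsets of
$\HH\times\HH$. If $\Gamma$ meets $\gra N_C$, let $\Pi$ be the first
piece that is contained in $\gra N_C$ and meets $\Gamma$, and answer with
the chosen point of $\Gamma\cap\Pi$. For a given $\Gamma$, there is at
most one answer per piece, in addition to the negative answer. A request
of kind \ref{d:1b} has at most two answers.
\end{proof}

We now describe the instances. Let $n$, $Q$, and $D$ be strictly positive
integers and let $\eta\in\left]0,1/2\right[$ be such that
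\begin{equation}
\label{e:D}
D\geq 20\,\eta^{-2}\log(dQ)\quad\text{and}\quad(n+1)D\leq d.
\end{equation}
Set $\nu=(dQ)^5$. There exists a set $V\subset\{\pm D^{-1/2}\}^D$ of
$\nu$ unit vectors such that
\begin{equation}
\label{e:V}
(\forall v\in V)(\forall w\in V\smallsetminus\{v\})\quad
|\scal{v}{w}|\leq\eta.
\end{equation}
Indeed, by Hoeffding's inequality, $\nu$ independent uniform draws
contain a pair that violates this bound with probability at most
$\nu(\nu-1)e^{-D\eta^2/2}<1$. Fix $z_0\in V$, fix strictly positive
numbers $\sigma_1,\ldots,\sigma_{n+2}$, and let
$\pi_1,\ldots,\pi_{n+1}\colon\HH\to\RR^D$ be the restrictions to pairwise
disjoint sets of $D$ coordinates. Given a family
$f=(f_1,\ldots,f_{n+1})$ of maps from $V$ to $V$, set $z_k=f_k(z_{k-1})$
and
\begin{equation}
\label{e:S}
\begin{cases}
S_1=\menge{y\in\HH}{\scal{\pi_1y}{z_1}\geq\sigma_1}\\
S_k=\menge{y\in\HH}{(\forall v\in V)\;
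\scal{\pi_{k-1}y}{v}-\scal{\pi_ky}{f_k(v)}\leq\sigma_k}
\quad(2\leq k\leq n+1)\\
S_{n+2}=\menge{y\in\HH}{\|\pi_{n+1}y\|_\infty\leq\sigma_{n+2}D^{-1/2}}\\
C_i=\bigcap_{i(k)=i}S_k\quad(i\in\{1,2\}).
\end{cases}
\end{equation}
These polyhedra are nonempty since $\sigma_1\pi_1^*z_1\in C_1$ and
$0\in C_2$. The next result says that $n$ rounds do not suffice to find a
vector that is correlated with $z_{n+1}$.

\begin{proposition}
\label{p:1}
In the setting of \eqref{e:D}--\eqref{e:S}, let $f$ be uniformly
distributed. There are selection rules for $N_{C_1}$ and $N_{C_2}$, each
depending only on its own polyhedron, such that the output $x$ of every
deterministic splitting method of type $(n,Q)$ applied to
$(N_{C_1},N_{C_2})$ satisfies
\begin{equation}
\label{e:key}
\scal{\pi_{n+1}x}{z_{n+1}}\leq\sqrt{2\eta}\,\|\pi_{n+1}x\|
\end{equation}
with probability at least $1-1/d$.
\end{proposition}
\begin{proof}
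It follows from \eqref{e:D} that $D\geq 80\log(dQ)$ and, in turn, that
\begin{equation}
\label{e:size}
d>100,\quad n\leq n\log(dQ)\leq d/80,\quad\text{and}\quad 1/\eta\leq d.
\end{equation}
As $f$ varies, \eqref{e:S} involves $\ell\leq\nu+n\nu^2+2D$ affine
functions, and \eqref{e:size} gives $2\ell+1\leq\nu^3$. We use the rules
of Lemma~\ref{l:2}, under which a request has at most $\nu^{6d}$ possible
answers.

Let $M_{i,t}$ be the list, possibly empty, of the answers given by
$N_{C_i}$ in round $t$. Since $C_i$ depends only on $(f_k)_{i(k)=i}$,
these variables have the structure required in Lemma~\ref{l:1}. List all
the requests round by round, with those to $N_{C_1}$ first in each round.
The answers obtained so far determine whether the list continues and, if
so, the next request. Hence $M$ is determined by a leaf of a tree that
has depth at most $Q$ and at most $\nu^{6d}$ branches at each node. We
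may thus take $h=6dQ\log\nu$, which gives
$h+n\log\nu\leq 35\,dQ\log(dQ)$.

The output $x$ is a function of $M$, and so is
\begin{equation}
L=\menge{v\in V}{\scal{\pi_{n+1}x}{v}>\sqrt{2\eta}\,\|\pi_{n+1}x\|}.
\end{equation}
If $L$ has $r\geq 1$ elements, then $\pi_{n+1}x\neq 0$, and the
Cauchy--Schwarz inequality and \eqref{e:V} yield
$2\eta r^2<\|\sum_{v\in L}v\|^2\leq r+\eta r^2$. Therefore $r<1/\eta$. By
Lemma~\ref{l:1} and \eqref{e:size},
\begin{equation}
\PP(z_{n+1}\in L)\leq\frac{1}{\eta\nu}
+\sqrt{\frac{35\,n^2\log(dQ)}{2(dQ)^4}}
\leq\frac{1}{2d}+\frac{1}{2d}=\frac{1}{d},
\end{equation}
as claimed.
\end{proof}

\begin{remark}
\label{r:1}
Proposition~\ref{p:1} extends in two ways.
\begin{enumerate}
\item
\label{r:1i}
Let $\Phi\colon\HH\times\HH\to\HH\times\HH$ be a map that does not depend
on $f$. Then the conclusion also holds for the operators given by
$\gra A_i=\Phi(\gra N_{C_i})$. Indeed, we answer a request $\Gamma$ to
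$A_i$ with the image under $\Phi$ of the answer of $N_{C_i}$ to
$\Phi^{-1}(\Gamma)$, and a question about $A_i$ is a question about
$N_{C_i}$.
\item
\label{r:1ii}
There are finitely many families $f$, and the instances do not depend on
the method. By averaging over $f$, every randomized splitting method of
type $(n,Q)$ therefore admits a fixed $f$ for which \eqref{e:key} holds
with probability at least $1-1/d$ with respect to the draw of the method.
\end{enumerate}
\end{remark}

Our first theorem concerns the rate \eqref{e:up1}.

\begin{theorem}
\label{t:1}
Suppose that $m=2$, let $\varepsilon\in\zeroun$, and suppose that
\eqref{e:dim} holds. Then, for every splitting method of type $(n,Q)$,
there exist polyhedra $C_1$ and $C_2$ with a common point of norm $1$,
and an instance with $A_i=N_{C_i}$, on which the output $x$ satisfies
\begin{equation}
\label{e:t1}
\dist_{C_1}(x)+\dist_{C_2}(x)\geq\frac{1-\varepsilon}{n+1}
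\end{equation}
with probability at least $1-1/d$. The same statement holds with
$A_i=\partial\dist_{C_i}$, and with $A_i=\nabla(\dist_{C_i}^2/2)$.
\end{theorem}
\begin{proof}
Set
\begin{equation}
\label{e:eta}
\eta=\frac{\varepsilon^2}{8n}\quad\text{and}\quad
D=\big\lceil 20\,\eta^{-2}\log(dQ)\big\rceil.
\end{equation}
Then $(n+1)D\leq 42\,n\eta^{-2}\log(dQ)
=2688\,\varepsilon^{-4}n^3\log(dQ)$, and \eqref{e:D} holds. Let $c>0$. In
\eqref{e:S}, take $\sigma_1=\sigma_{n+2}=c$ and $\sigma_k=2\eta c$ for
$2\leq k\leq n+1$. The point
\begin{equation}
\label{e:xbar}
\overline{x}=c\sum_{k=1}^{n+1}\pi_k^*z_k
\end{equation}
has norm $c\sqrt{n+1}$ and lies in $S_1\cap S_{n+2}$. For
$2\leq k\leq n+1$, the left-hand side of the constraint of $S_k$ indexed
by $v$ vanishes at $\overline{x}$ if $v=z_{k-1}$. By \eqref{e:V}, it is
at most $2\eta c$ otherwise. Thus $\overline{x}\in C_1\cap C_2$.

Now let $x$ be any point that satisfies \eqref{e:key}. Set
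$a_i=\proj_{C_i}x$ and
$\beta_k=\|\pi_k(a_1-x)\|+\|\pi_k(a_2-x)\|$. For $1\leq k\leq n+1$, set
$\alpha_k=\scal{\pi_ka_{i(k)}}{z_k}$. Since $a_1\in S_1$, we have
$\alpha_1\geq c$. For $1\leq k\leq n$, the constraint of $S_{k+1}$
indexed by $z_k$ holds at $a_{i(k+1)}$, and hence
\begin{equation}
\alpha_k\leq\scal{\pi_ka_{i(k+1)}}{z_k}+\beta_k
\leq\alpha_{k+1}+2\eta c+\beta_k.
\end{equation}
Furthermore, $a_{i(n+2)}\in S_{n+2}$ gives
$\|\pi_{n+1}a_{i(n+2)}\|\leq c$. Since $2\eta<1$, \eqref{e:key} yields
\begin{equation}
\alpha_{n+1}\leq\|\pi_{n+1}(a_{i(n+1)}-x)\|+\sqrt{2\eta}\,\|\pi_{n+1}x\|
\leq\sqrt{2\eta}\,c+\beta_{n+1}.
\end{equation}
We add these inequalities and use $2n\eta+\sqrt{2\eta}\leq\varepsilon$ to
obtain
\begin{equation}
\label{e:chain}
(1-\varepsilon)c\leq\sum_{k=1}^{n+1}\beta_k
\leq\sqrt{n+1}\,\big(\dist_{C_1}(x)+\dist_{C_2}(x)\big).
\end{equation}
With $c=1/\sqrt{n+1}$, the first claim follows from
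Remark~\ref{r:1}\ref{r:1ii}. For the other two, let $B$ be the closed
unit ball. The graphs of $\partial\dist_C$ and $\nabla(\dist_C^2/2)$ are
the images of $\gra N_C$ under
$(y,y^*)\mapsto(y+y^*-\proj_By^*,\proj_By^*)$ and
$(y,y^*)\mapsto(y+y^*,y^*)$, respectively. Hence
Remark~\ref{r:1}\ref{r:1i} applies.
\end{proof}

To compare this with \eqref{e:up1}, consider a method that returns points
$(a_i,a_i^*)\in\gra A_i$, and take $x=a_1$ as its output. When
$A_i=N_{C_i}$, we may take $\overline{v}^*=0$, and \eqref{e:t1} gives
$\|a_1-a_2\|\geq(1-\varepsilon)\|\overline{x}+\overline{v}^*\|/(n+1)$. We
next turn to the linear rate \eqref{e:up2}.

\begin{theorem}
\label{t:2}
Suppose that $m=2$, let $\varepsilon\in\zeroun$, and suppose that
\eqref{e:dim} holds. Let $\kappa>1$ and define $q$ by \eqref{e:q}. Then,
for every splitting method of type $(n,Q)$, there exist $1$-strongly
convex functions $\varphi_1$ and $\varphi_2$ with $\kappa$-Lipschitzian
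gradients, and an instance with $A_i=\nabla\varphi_i$, such that the
minimizer $\overline{x}$ of $\varphi_1+\varphi_2$ is nonzero and the
output $x$ satisfies
\begin{equation}
\|x-\overline{x}\|\geq(1-\varepsilon)\sqrt{1-q^2}\,q^n\|\overline{x}\|
\end{equation}
with probability at least $1-1/d$.
\end{theorem}
\begin{proof}
Define $\eta$ and $D$ by \eqref{e:eta}. Set $\lambda=\kappa-1$ and
$\rho=(1-2\eta)q$, and note that $4/\lambda=(1-q)^2/q$. For
$1\leq k\leq n+2$, set $r_k=(2/\lambda)\sum_{j=k}^{n+1}\rho^j$, so that
$r_{n+2}=0$. In \eqref{e:S}, take
\begin{equation}
\sigma_1=\rho+r_1,\quad
\sigma_k=\rho^{k-1}-\rho^k-2r_k\quad(2\leq k\leq n+1),\quad
\sigma_{n+2}=\rho^{n+1}.
\end{equation}
Since $1-\rho\geq 1-q$, we have
$2r_k\leq(1-q)^2\rho^k/(q(1-\rho))\leq(1-q)\rho^k/q$. Hence
\begin{equation}
\label{e:slack}
(\forall k\in\{2,\ldots,n+1\})\quad
\sigma_k\geq\rho^{k-1}(1-\rho/q)=2\eta\rho^{k-1}>0.
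\end{equation}
Set $\varphi_i=\|\cdot\|^2/2+\lambda\dist_{C_i}^2/2$. This function is
$1$-strongly convex, and
$\nabla\varphi_i=\Id+\lambda(\Id-\proj_{C_i})$ is $\kappa$-Lipschitzian.
The graph of $\nabla\varphi_i$ is the image of $\gra N_{C_i}$ under
$(y,y^*)\mapsto(y+y^*,y+\kappa y^*)$. By Remark~\ref{r:1}, we can
therefore fix $f$ so that \eqref{e:key} holds with probability at least
$1-1/d$.

Let us identify the minimizer. Set $w_1=-\pi_1^*z_1$, set
$w_k=\pi_{k-1}^*z_{k-1}-\pi_k^*z_k$ for $2\leq k\leq n+1$, and set
\begin{equation}
\overline{x}=\sum_{k=1}^{n+1}\rho^k\pi_k^*z_k\quad\text{and}\quad
y_i=\overline{x}-\sum_{\substack{1\leq k\leq n+1\\i(k)=i}}r_kw_k
\quad(i\in\{1,2\}).
\end{equation}
We have $\pi_1y_1=\sigma_1z_1$, so that the constraint of $S_1$ holds
with equality at $y_1$. We also have
$\pi_{n+1}y_{i(n+2)}=\rho^{n+1}z_{n+1}$, so that
$y_{i(n+2)}\in S_{n+2}$. For $2\leq k\leq n+1$,
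\begin{equation}
\pi_{k-1}y_{i(k)}=(\rho^{k-1}-r_k)z_{k-1}\quad\text{and}\quad
\pi_ky_{i(k)}=(\rho^k+r_k)z_k.
\end{equation}
The first coefficient exceeds the second by $\sigma_k$. Thus both are
positive, and the constraint of $S_k$ indexed by $z_{k-1}$ holds with
equality at $y_{i(k)}$. By \eqref{e:V} and \eqref{e:slack}, the left-hand
side of every other constraint of $S_k$ is at most
$\eta(\rho^{k-1}+\rho^k)\leq\sigma_k$ at this point. Altogether,
$y_i\in C_i$, and $\overline{x}-y_i$ is a positive combination of outward
normals of constraints that are active at $y_i$. Hence
$y_i=\proj_{C_i}\overline{x}$ and
\begin{equation}
\nabla\varphi_1(\overline{x})+\nabla\varphi_2(\overline{x})
=2\overline{x}+\lambda\sum_{k=1}^{n+1}r_kw_k
=\sum_{k=1}^{n+1}\big(2\rho^k-\lambda(r_k-r_{k+1})\big)\pi_k^*z_k=0.
\end{equation}
Thus $\overline{x}$ is the minimizer, and
$0<\|\overline{x}\|\leq\rho/\sqrt{1-q^2}$. When \eqref{e:key} holds,
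\begin{equation}
\|x-\overline{x}\|^2
\geq\|\pi_{n+1}x\|^2-2\sqrt{2\eta}\,\rho^{n+1}\|\pi_{n+1}x\|+\rho^{2n+2}
\geq(1-2\eta)\rho^{2n+2}.
\end{equation}
Consequently,
$\|x-\overline{x}\|\geq(1-2\eta)^{n+1}\sqrt{1-q^2}\,q^n\|\overline{x}\|$,
and $(1-2\eta)^{n+1}\geq 1-4n\eta\geq 1-\varepsilon$.
\end{proof}

A block-iterative method activates only some of the operators in each
round, and its cost is naturally measured by the total number of
activations. In the next theorem the blocks may be selected cyclically,
greedily, or at random. The grouping of the operators into pairs is taken
from \cite{Wood16}.

\begin{theorem}
\label{t:3}
Let $p$, $T$, and $Q$ be strictly positive integers and let
$\varepsilon\in\zeroun$. Suppose that $m=2p$ and that
$d\geq 3000\,p\,\varepsilon^{-4}(4T)^3\log(dQ)$. Consider a splitting
method that never uses more than $Tm$ activations or more than $Q$
requests. Then there exist polyhedra $C_1,\ldots,C_m$ with a common point
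of norm $1$, and an instance with $A_i=N_{C_i}$, on which the output $x$
satisfies
\begin{equation}
\label{e:t3}
\Bigg(\sum_{i=1}^m\dist_{C_i}^2(x)\Bigg)^{1/2}
\geq\frac{1-\varepsilon}{8T+2}
\end{equation}
with probability at least $1-p/d$.
\end{theorem}
\begin{proof}
Set $n=4T$ and $c=1/\sqrt{p(n+1)}$, and define $\eta$ and $D$ by
\eqref{e:eta}. Then $p(n+1)D\leq d$. For $1\leq j\leq p$, construct
$(C_{2j-1},C_{2j})$ as in the proof of Theorem~\ref{t:1}, using disjoint
sets of coordinates and independent families $f$ for different pairs. The
sum of the $p$ points \eqref{e:xbar} has norm $1$ and lies in every
$C_i$.

By averaging, as in Remark~\ref{r:1}\ref{r:1ii}, it suffices to bound the
probability of \eqref{e:t3} for a deterministic method on this random
instance. Fix $j$ and condition on the other pairs. We obtain a method of
type $(n,Q)$ for the $j$th pair as follows. Run the given method, answer
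the requests to the other pairs internally, and count only the rounds in
which an operator of the $j$th pair is activated. If an $(n+1)$st such
round is about to start, stop and return $0$. This method returns $x$
whenever the $j$th pair receives at most $n$ activations.

We apply Proposition~\ref{p:1} and \eqref{e:chain} to each pair. With
probability at least $1-p/d$, every pair $j$ that receives at most $n$
activations satisfies
\begin{equation}
\dist_{C_{2j-1}}^2(x)+\dist_{C_{2j}}^2(x)
\geq\frac{(1-\varepsilon)^2c^2}{2(n+1)}
=\frac{(1-\varepsilon)^2}{2p(n+1)^2}.
\end{equation}
There are at least $p/2$ such pairs, because the total number of
activations is at most $np/2$. Summing over them yields \eqref{e:t3}.
\end{proof}

Finally, we show that the constant in \eqref{e:t1} is asymptotically
exact. The method below is not constructive. It uses the exchange of
conditional expectations analyzed in \cite{Aaro05}, followed by an
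averaging step.

\begin{proposition}
\label{p:2}
Suppose that $m=2$, let $n\geq 2$, and let $\delta\in\zeroun$. Then there
exists a splitting method of type $(n,n\lceil d\log_2(3/\delta)\rceil)$
with the following property. If $A_i=\partial\varphi_i$, where
$\varphi_1,\varphi_2\colon\HH\to\RR$ are convex and $1$-Lipschitzian and
$\varphi_1+\varphi_2$ has a minimizer in the closed unit ball $B$, then
the output $x$ satisfies
\begin{equation}
\EE\,(\varphi_1+\varphi_2)(x)-\min(\varphi_1+\varphi_2)
\leq\frac{1}{n-1}+8\delta.
\end{equation}
\end{proposition}
\begin{proof}
Let $G\subset B$ be a $\delta$-net of $B$ with at most $(3/\delta)^d$
points. By the Arzel\`a--Ascoli theorem, the set of convex
$1$-Lipschitzian functions on $B$ that vanish at $0$ contains a finite
$\delta$-net $\mathcal{F}$ for the uniform norm. The operator $A_i$
determines $\varphi_i-\varphi_i(0)$, and we assign to it a function
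$\psi_i\in\mathcal{F}$ that is within $\delta$ of
$\varphi_i-\varphi_i(0)$ on $B$.

A \emph{protocol} specifies, for $1\leq t\leq n$, a point $y_t\in G$ as a
function of $\psi_{i(t)}$ and $y_1,\ldots,y_{t-1}$. This point is
obtained in round $t$ from $\lceil d\log_2(3/\delta)\rceil$ requests of
kind \ref{d:1b}. Set $\omega_1=\omega_n=1/(n-1)$ and $\omega_t=2/(n-1)$
for $1<t<n$. The points $a_i=\sum_{i(t)=i}\omega_ty_t$ are convex
combinations, and
\begin{equation}
\label{e:alt}
a_1-a_2=\frac{1}{n-1}\sum_{t=2}^n(-1)^{t+1}(y_t-y_{t-1}).
\end{equation}
The output is $x=a_1$, and we call
$(\psi_1+\psi_2)(a_1)-\min_B(\psi_1+\psi_2)$ the \emph{loss}. It differs
from the error for $\varphi_1+\varphi_2$ by at most $4\delta$. There are
finitely many protocols and finitely many pairs $(\psi_1,\psi_2)$. By von
Neumann's minimax theorem, it therefore suffices to find, for every
probability distribution on $\mathcal{F}^2$, a protocol with expected
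loss at most $1/(n-1)+4\delta$.

Fix such a distribution, and let $\overline{x}$ be a minimizer of
$\psi_1+\psi_2$ over $B$, chosen as a function of $(\psi_1,\psi_2)$.
Recursively, set
\begin{equation}
b_t=\EE(\overline{x}\mid\psi_{i(t)},y_1,\ldots,y_{t-1}),
\end{equation}
and choose $y_t\in G$, as a function of $b_t$, so that
$\|y_t-b_t\|\leq\delta$. The conditional Jensen inequality gives
$\EE\,\psi_{i(t)}(b_t)\leq\EE\,\psi_{i(t)}(\overline{x})$. Hence
\begin{equation}
\label{e:jensen}
(\forall i\in\{1,2\})\quad
\EE\,\psi_i(a_i)\leq\EE\,\psi_i(\overline{x})+\delta.
\end{equation}
Next, $\xi_t=\EE(\overline{x}\mid y_1,\ldots,y_t)
=\EE(b_t\mid y_1,\ldots,y_t)$ defines a martingale in $B$, and
$\|\xi_t-y_t\|\leq\delta$. Its increments are orthogonal, so that
\begin{equation}
\EE\,\Bigg\|\sum_{t=2}^n(-1)^{t+1}(\xi_t-\xi_{t-1})\Bigg\|^2
=\EE\|\xi_n\|^2-\EE\|\xi_1\|^2\leq 1.
\end{equation}
Thus \eqref{e:alt} gives $\EE\|a_1-a_2\|\leq 1/(n-1)+2\delta$. Since
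$\psi_2(a_1)\leq\psi_2(a_2)+\|a_1-a_2\|$, the required bound on the loss
follows from \eqref{e:jensen}.
\end{proof}

Consider the infimum of the worst-case expected errors that can be
guaranteed for the class in Proposition~\ref{p:2} in $n\geq 2$ rounds, in
all dimensions $d$, with a number of requests polynomial in $d$. By
Proposition~\ref{p:2} and by Theorem~\ref{t:1} with
$\varphi_i=\dist_{C_i}$, it lies between $1/(n+1)$ and $1/(n-1)$.

\begin{remark}
\label{r:2}
We close with the scope of these results.
\begin{enumerate}
\item
In an asynchronous implementation, the number of rounds can be much
smaller than the number of iterations, and the lower bounds apply with
the smaller number. If no answer is used until $\Delta$ iterations after
its request was issued, then $\Delta$ consecutive iterations form one
round. If $m=2$ and $A_2$ is activated at most $T$ times, then merging
consecutive rounds that involve only $A_1$ leaves at most $2T+1$ rounds.
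In the worst case, a fast processor thus cannot make up for a slow one.
\item
An assumption such as \eqref{e:dim} is needed. For the class in
Proposition~\ref{p:2}, the method of centers of gravity reaches accuracy
$\delta$ in $O(d\log(2/\delta))$ rounds \cite{Nemi83}. One round suffices
if $Q$ is large enough to tabulate both functions on a $\delta$-net of
$B$.
\item
We do not know whether the power $n^3$ in \eqref{e:dim} can be lowered.
For general monotone operators, the asymptotic factor $2$ between
\eqref{e:up1} and \eqref{e:t1} is also left open. Our bounds are
worst-case statements, and they do not exclude gains from kernels
tailored to a structured class of problems.
\end{enumerate}
\end{remark}

\end{document}
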